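\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}^x}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Perpetual puts with level dependent jump intensities]{On the Convexity of Perpetual American Put Options with Level Dependent Jump Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the perpetual American put, at a positive interest rate, on a stock whose volatility and jump intensity $\lambda$ are positive continuous functions of its level. The stock jumps from $x$ to $m(x)Z$, with $m>0$ continuous and nondecreasing and $Z>0$ of mean one. We prove that the price is convex for every law of $Z$ if and only if the value function of a single stopping problem for a killed diffusion is convex. For proportional jumps, the price is convex for all choices of the other parameters exactly when $1/\lambda$ is concave, and the exercise region has the form $(0,l]$ for all such choices exactly when $x\lambda(x)$ is nondecreasing. In Merton's model, a smooth, bounded, nonincreasing intensity can produce uncountably many exercise boundary points.
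\end{abstract}

\maketitle

\section{Introduction}

Let $r>0$ and $K>0$, and let $\sigma,\lambda,m:(0,\infty)\to(0,\infty)$ be continuous, with $m$ nondecreasing. These assumptions are in force throughout. A \emph{jump law} is a probability measure $\nu$ on $(0,\infty)$ with mean one. An example is the lognormal law $\nu_s$ of $\exp(sG-s^2/2)$, in which $s>0$ and $G$ is standard normal. Between its jumps the stock price follows
\begin{equation}\label{eq:sde}
dX_t=\big[rX_t+\lambda(X_t)\big(X_t-m(X_t)\big)\big]dt+\sigma(X_t)X_t\,dW_t .
\end{equation}
This equation has a unique weak solution up to the exit time from $(0,\infty)$, see \cite[Section 5.5]{KS}. At rate $\lambda(X_{t-})$ the price jumps from $X_{t-}$ to $m(X_{t-})Z$, in which $Z$ is an independent sample from $\nu$. We call the jumps \emph{proportional} if $m(x)=\xi x$ for a constant $\xi>0$.

Let $\zeta_n$ be the exit time from $(1/n,n)$. The description above defines $X$ up to $\zeta=\lim_n\zeta_n$, and $e^{-rt}X_t$ stopped at $\zeta_n$ is a positive martingale. On $\{\zeta<\infty\}$ the price therefore has a finite limit at $\zeta$, which must be zero. We set $X_t=0$ for $t\ge\zeta$. No growth or boundary assumption will be needed. With $g(x)=K-x$ and $h=g^+$, the price of the put and its exercise region are
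\[
V(x):=\sup_\tau\E\{e^{-r\tau}h(X_\tau)\},\qquad \Ex:=\{x>0:V(x)=g(x)\}.
\]
The supremum is over stopping times, with zero reward on $\{\tau=\infty\}$.

Bayraktar \cite{B}, extending \cite{E}, treated proportional jumps with \emph{constant} $\lambda$. Under assumptions on the boundary behavior of \eqref{eq:sde}, he showed for every jump law that $V$ is convex, that $\Ex$ is an interval $(0,l]$, and that $V$ is $C^1$ everywhere and $C^2$ away from $l$. We will determine how far these conclusions extend when the jumps also depend on the level. Smooth fit always survives (Lemma~\ref{lem:iter}). Convexity and the form of $\Ex$ do not.

To state the criterion, let $T$ be the smaller of $\zeta$ and the first jump time, and put
\begin{equation}\label{eq:UD}
U(x):=\sup_\tau\E\big\{e^{-r\tau}h(X_\tau)1_{\{\tau<T\}}+Ke^{-rT}1_{\{\tau\ge T\}}\big\},\qquad D(x):=\E\{e^{-rT}\}.
\end{equation}
These functions involve only the killed diffusion \eqref{eq:sde} and do not depend on $\nu$. We will prove the following.
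\begin{enumerate}
\item Fix $r,\sigma,\lambda,m,K$. Then $V$ is convex for every jump law if and only if $U$ is convex (Theorem~\ref{thm:main}). It is convex for every jump law and every strike if and only if $D$ is convex, and this property persists when $\sigma$ is increased (Corollary~\ref{cor:D}).
\item Fix $\lambda$ and let the jumps be proportional. Then $V$ is convex for all $r,\xi,\sigma,\nu,K$ if and only if $1/\lambda$ is concave. The set $\Ex$ has the form $(0,l]$, $l\ge0$, for all of them if and only if $x\lambda(x)$ is nondecreasing (Theorem~\ref{thm:sharp}).
\item In any Merton model, an arbitrary open set with compact closure in the interior of $\Ex$ can be made part of the continuation region, without removing its boundary from $\Ex$, by passing to a smooth, bounded, nonincreasing intensity (Theorem~\ref{thm:cantor}).
\end{enumerate}
Like the theorem in \cite{B}, the first two results concern all jump laws at once. For one given law our conditions are sufficient, and we do not claim that they are necessary.

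Convexity in models with jumps has mostly been studied at finite maturities. Ekstr\"om and Tysk gave a sufficient condition in \cite{ET1}: the intensity does not depend on the level, and the jump size is convex in the level where it is positive and concave where it is negative. In \cite{ET2} they gave a local necessary condition, which the diffusion part and the jump part must satisfy separately. Jumps to default are treated in \cite{DET}. The perpetual put behaves differently. With constant intensity it is convex for every $m$ in our class (Corollary~\ref{cor:concave}). Volatility can restore the convexity that the jumps destroy (Remark~\ref{rem:critical}). At finite maturities, the class of intensities with concave reciprocal shrinks to the constants (Remark~\ref{rem:finite}).

For perpetual problems, the earlier results known to us give sufficient conditions. Those of \cite{AMR} concern downward jumps. Hobson \cite{H2} considers a diffusion that can be stopped only at Poisson times with a level dependent rate, and he also deduces convexity of the value from that of one auxiliary function. The closest result is that of Al-Hadad and Palmowski \cite[Theorem 2]{AP}, who prove convexity for a concave level dependent discount rate under Lipschitz, growth and sign conditions. A time change turns our model into one with unit intensity and interest rate $r/\lambda$, so the idea that concavity of $1/\lambda$ suffices for proportional jumps should be credited to them. Our contribution is the exact criterion, which covers intensities far outside that class, together with the converses and the examples.

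In Section 2 we iterate a stopping operator for the diffusion, an idea taken from \cite{B}. The main step is Lemma~\ref{lem:key}, which shows that one test function controls the convexity of all the iterates. It is in the spirit of the variation diminishing arguments of \cite{Ka}, although we use only the minimum principle. In Section 3 we derive the sharp conditions on $\lambda$ and construct the examples.

\section{The Convexity Criterion (Theorem~\ref{thm:main}) and its Proof}

The theorem will come at the end of a series of lemmas. Write $C^{1,1}$ for the functions with a locally Lipschitz derivative. Put $a(x)=\frac12\sigma^2(x)x^2$ and
\[
\B u:=-(r+\lambda)(u-xu')-\lambda m u',\qquad \A u:=au''+\B u,\qquad Sv(x):=\int v(m(x)z)\,\nu(dz).
\]
The generator of $X$, with the discounting included, is $\A+\lambda S$. We will often use
\begin{equation}\label{eq:affine}
\A1=-(r+\lambda),\qquad \A x=-\lambda m,\qquad \A g=\lambda m-(r+\lambda)K .
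\end{equation}

\begin{lemma}\label{lem:min}
If $y$ is $C^{1,1}$ and $\A y\le0$ a.e.\ near $x_0$, then $y$ does not have a negative local minimum at $x_0$.
\end{lemma}

\begin{proof}
At such a minimum $\B y=-(r+\lambda)y>0$. Since $\B y$ is continuous, $y''<0$ a.e.\ near $x_0$. Then $y$ is strictly concave near $x_0$, a contradiction.
\end{proof}

Let us call a continuous function $f$ \emph{admissible} if $0\le\lambda f\le(r+\lambda)K$.

\begin{lemma}\label{lem:J}
For every admissible $f$ there is a unique $u=:Jf\in C^{1,1}(0,\infty)$ such that
\begin{equation}\label{eq:vi}
h\le u\le K,\qquad \A u+\lambda f\le0\ \text{ a.e.},\qquad \A u+\lambda f=0\ \text{ a.e.\ on }\{u>g\}.
\end{equation}
The operator $J$ preserves order. On each compact interval, $(Jf)'$ and $(Jf)''$ are bounded uniformly in $f$. If $f_n$ and $f$ are admissible and $f_n\to f$ pointwise, then $Jf_n\to Jf$ locally uniformly.
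\end{lemma}

\begin{proof}
Let $u,\tilde u$ solve \eqref{eq:vi} for $f\le\tilde f$, and let $\delta>0$. The function $y=\tilde u-u+\delta x$ tends to $0$ at zero and to $\infty$ at infinity. If it were negative somewhere, it would have a negative minimum. Near that point $u>\tilde u\ge g$, so $\A y\le\lambda(f-\tilde f)-\delta\lambda m\le0$, contrary to Lemma~\ref{lem:min}. Letting $\delta\downarrow0$ gives $u\le\tilde u$. This proves uniqueness and order preservation.

For existence we use the classical bounded penalization, see \cite[Chapter IV]{KiS}. For $\eps\in(0,1)$ let $\pi_\eps(t)=\min\{1,(1-t/\eps)^+\}$, and consider
\[
\A u_\eps+\lambda f+(r+\lambda)K\,\pi_\eps(u_\eps-g)=0\ \text{ on }[\eps,1/\eps],\qquad u_\eps=h\ \text{ at the endpoints}.
\]
The linear Dirichlet problem for $\A$ is uniquely solvable by Lemma~\ref{lem:min}, and $\pi_\eps$ is bounded and continuous. Schauder's fixed point theorem therefore gives a $C^2$ solution. The penalty $\pi_\eps(u_\eps-g)$ equals $1$ where $u_\eps<g$ and $0$ where $u_\eps>K$. By \eqref{eq:affine}, each of the functions $y=u_\eps$, $u_\eps-g$, $K-u_\eps$ satisfies $\A y\le0$ wherever it is negative. Lemma~\ref{lem:min} and the equation now give
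\begin{equation}\label{eq:apriori}
h\le u_\eps\le K,\qquad |\A u_\eps|\le2(r+\lambda)K .
\end{equation}
On a compact interval $I$, the mean value theorem provides a point with $|u_\eps'|\le K/|I|$, and Gronwall's inequality then bounds $u_\eps'$ and $u_\eps''$ on $I$. Along a sequence $\eps\downarrow0$ the functions $u_\eps$ converge locally in $C^1$, and their second derivatives converge weakly. The limit satisfies \eqref{eq:vi} and \eqref{eq:apriori}.

The same compactness applies to $Jf_n$. By dominated convergence every limit point solves \eqref{eq:vi} for $f$, so it equals $Jf$.
\end{proof}

\begin{remark}\label{rem:contact}
On the open set $\{u>g\}$ the equation shows that $u=Jf$ is $C^2$. On $\{u=g\}$ we have $u'=-1$, and hence $u''=0$ a.e. Since $u\ge0$, the latter set is contained in $(0,K)$. In particular, $u$ is convex if and only if $u''\ge0$ on $\{u>g\}$. In that case $u-g$ is convex, nonnegative and vanishes at $0+$, so $\{u=g\}=(0,l]$ for some $l\in[0,K)$.
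\end{remark}

\begin{lemma}\label{lem:verif}
Let $v\in C^{1,1}(0,\infty)$ satisfy $h\le v\le K$, and set $v(0)=K$.
\begin{enumerate}
\item[(i)] If $\A v+\lambda Sv\le0$ a.e., then $v\ge V$.
\item[(ii)] If $\A v+\lambda Sv\ge0$ a.e.\ on $\{v>g\}$, then $v(x)\le\E\{e^{-r\tau_v}h(X_{\tau_v})\}\le V(x)$, in which $\tau_v=\inf\{t:v(X_t)=g(X_t)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula holds for functions with an absolutely continuous derivative \cite[Theorem IV.71]{P}. Since $\sigma>0$, the process spends no time in a Lebesgue null set before $\zeta$. Up to $\zeta_n$, the bounded process $Y_t=e^{-rt}v(X_t)$ is thus the sum of a martingale and $\int_0^te^{-ru}(\A v+\lambda Sv)(X_u)\,du$. We may let $n\to\infty$, because $v$ is continuous at zero. After $\zeta$ the process $Y$ decreases.

In case (i), $Y$ is a supermartingale that dominates the reward. In case (ii) we have $\tau_v\le\zeta$, and $Y$ stopped at $\tau_v$ is a submartingale with limit $e^{-r\tau_v}h(X_{\tau_v})$. Both claims follow from optional sampling.
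\end{proof}

\begin{lemma}\label{lem:iter}
The functions $v_0=h$, $v_{n+1}=JSv_n$ increase to $V$, and $V=JSV$. In particular $V\in C^{1,1}(0,\infty)$, and the first entry time into $\Ex\cup\{0\}$ is optimal. Moreover, $U=JK$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:J} the sequence increases to a continuous function $v$ with $v=JSv$. Lemma~\ref{lem:verif} gives $v=V$ and the optimality of $\tau_v$. For $u=JK$, repeat the proof of that lemma with
\[
Y_t=e^{-rt}u(X_t)1_{\{t<T\}}+Ke^{-rT}1_{\{t\ge T\}},
\]
whose drift is $e^{-rt}(\A u+\lambda K)(X_t)1_{\{t<T\}}$. This gives $u=U$.
\end{proof}

The necessity of our conditions rests on the next two limits.

\begin{lemma}\label{lem:limits}
If $\nu=\nu_s$ and $s\to\infty$, then $V\to U$ pointwise. If $K\downarrow0$, then $U/K\to D$ pointwise. The function $D$ is a $C^2$ solution of $\A D+\lambda=0$.
\end{lemma}

\begin{proof}
We have $Sh\le SV\le K$, and $Sh\to K$ pointwise because $\nu_s$ converges weakly to the unit mass at zero. The operator $J$ does not depend on $\nu$. Hence $V=JSV\to JK=U$.

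Let $H_K=\inf\{t:X_t\le K\}$. From \eqref{eq:UD},
\[
D(x)\le U(x)/K\le\E\{e^{-r(T\wedge H_K)}\}.
\]
The path is continuous and positive on $[0,T)$, so $T\wedge H_K\uparrow T$ as $K\downarrow0$. Finally, $U/K$ solves $\A u+\lambda=0$ on $(K,\infty)$. The solutions on any interval form a two dimensional affine space, which is closed under pointwise limits.
\end{proof}

For sufficiency we first show that the tangents to $Jf$ have nonnegative intercepts.

\begin{lemma}\label{lem:intercept}
If $f$ is admissible and $f/m$ is nonincreasing, then $u=Jf$ satisfies $u-xu'\ge0$.
\end{lemma}

\begin{proof}
Put $q=u/x$. We must show that $q'\le0$. Otherwise, let $(x_1,x_2)$ be a component of $\{q'>0\}$. Since $q\ge0$, $q(0+)=\infty$ and $q(\infty)=0$, we have $0<x_1<x_2<\infty$ and $q'(x_i)=0$. On $\{u=g\}$ we have $q'=-K/x^2$, so both endpoints lie in $\{u>g\}$. At these two points the equation reads
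\[
axq''=\lambda m\,(q-f/m).
\]
As $q''(x_1)\ge0\ge q''(x_2)$, we obtain $q(x_1)\ge(f/m)(x_1)\ge(f/m)(x_2)\ge q(x_2)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:key}
Let $l\ge0$ be such that $U=g$ on $(0,l]$; the choice $l=0$ is always allowed. Suppose that for every $x_0>l$ there is a function $\phi\in C^{1,1}(0,\infty)$ which is affine on $(0,l]$ and satisfies
\begin{gather}
\phi\le1,\qquad \A\phi+\lambda\ge0\ \text{ a.e.\ on }(l,\infty),\label{eq:test1}\\
\B\phi(x_0)+\lambda(x_0)\le0,\qquad \phi(x_0)-x_0\phi'(x_0)>0.\label{eq:test2}
\end{gather}
Then $V$ is convex for every jump law.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:iter} it is enough to show that $u=JSv$ is convex whenever $v$ is convex and $h\le v\le K$. Since $g\le u\le JK=U$, we have $u=g$ on $(0,l]$. Fix $x_0$ with $u(x_0)>g(x_0)$, so that $x_0>l$. By Remark~\ref{rem:contact} we need only prove $u''(x_0)\ge0$.

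Take the function $\phi$ that belongs to $x_0$ and set
\[
\theta=\frac{u(x_0)-x_0u'(x_0)}{\phi(x_0)-x_0\phi'(x_0)},\qquad \beta=u'(x_0)-\theta\phi'(x_0),\qquad y=u-\theta\phi-\beta x .
\]
Then $y(x_0)=y'(x_0)=0$. The bounded convex function $v$ is nonincreasing, and therefore so is $Sv/m$. Lemma~\ref{lem:intercept} gives $\theta\ge0$. Introduce the convex function
\[
k(p)=\int v(pz)\,\nu(dz)-\theta-\beta p,\qquad p>0 .
\]
From \eqref{eq:affine}, \eqref{eq:vi} and \eqref{eq:test1} we get
\begin{equation}\label{eq:Ay}
\A y\le-\lambda\,k(m)\quad\text{a.e.\ on }(l,\infty).
\end{equation}
At $x_0$ we have $\B y=0$ and $\A u+\lambda Sv=0$. At that point, therefore,
\[
au''=-\lambda\,k(m)-\theta\,(\B\phi+\lambda)\ge-\lambda\,k(m).
\]
It remains to prove $k(m(x_0))\le0$.

Suppose that $k(m(x_0))>0$. By \eqref{eq:Ay} and $\B y(x_0)=0$, we have $y''<0$ a.e.\ near $x_0$. Hence $y$ is negative immediately to the left and immediately to the right of $x_0$. The set $\{k\le0\}$ is convex, so one of the following two cases occurs.

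\emph{Case 1: $k>0$ on $[m(x_0),\infty)$.} Since $v$ is bounded, this forces $\beta\le0$, and hence $y\ge-\theta$. Since $m$ is nondecreasing, \eqref{eq:Ay} gives $\A y\le0$ a.e.\ on $(x_0,\infty)$. For small $\delta>0$, the function $y+\delta x$ is positive at $x_0$, takes a negative value to the right of $x_0$, and tends to $\infty$. It thus has a negative minimum in $(x_0,\infty)$, where $\A(y+\delta x)\le0$. This contradicts Lemma~\ref{lem:min}.

\emph{Case 2: $k>0$ on $(0,m(x_0)]$.} Then $K-\theta=k(0+)\ge0$, and so $\liminf_{x\downarrow0}y(x)\ge K-\theta\ge0$. Therefore $y$ attains a negative minimum over $(0,x_0]$ at some $x_1<x_0$. If $x_1\le l$, then $y'(x_1)=0$ and $y$, being affine on $(0,l]$, is a negative constant there. This contradicts its behavior at zero. If $x_1>l$, then $\A y\le0$ a.e.\ near $x_1$ by \eqref{eq:Ay}, which contradicts Lemma~\ref{lem:min}.
\end{proof}

\begin{remark}\label{rem:test}
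Let $\phi$ be convex with $0\le\phi\le1$, and let it solve $\A\phi+\lambda=0$ near $x_0$. Then \eqref{eq:test2} holds. Indeed, $\B\phi+\lambda=-a\phi''\le0$ at $x_0$. Also $\phi\ge0\ge\phi'$, and $\phi(x_0)=\phi'(x_0)=0$ is impossible because it would give $\lambda(x_0)\le0$.
\end{remark}

We can now prove the criterion. The link between (b) and (d) below is familiar from finite maturities, see \cite{H1,ET1}.

\begin{thm}\label{thm:main}
Fix $r,\sigma,\lambda,m$ and $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $U$ in \eqref{eq:UD} is convex.
\item[(b)] $V$ is convex for every jump law.
\item[(c)] $V$ is convex for every lognormal jump law.
\item[(d)] For every jump law and every continuous $\tilde\sigma\ge\sigma$, the price $\tilde V$ computed with $\tilde\sigma$ satisfies $\tilde V\ge V$.
\end{enumerate}
When these hold, for every jump law there is an $l\in[0,K)$ such that $\Ex=(0,l]$, the first entry time into $[0,l]$ is optimal, and $V\in C^1(0,\infty)\cap C^2((0,\infty)\setminus\{l\})$.
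\end{thm}

\begin{proof}
Assume (a). By Remark~\ref{rem:contact}, $\{U=g\}=(0,l_U]$ for some $l_U\ge0$. The function $\phi=U/K$ is affine on this set and solves $\A\phi+\lambda=0$ on $(l_U,\infty)$. Remark~\ref{rem:test} and Lemma~\ref{lem:key} give (b). Clearly (b) implies (c), and (c) implies (a) by Lemma~\ref{lem:limits}.

Let $\tilde a$ and $\tilde\A$ correspond to $\tilde\sigma$. If $V$ is convex, then $\tilde\A V+\lambda SV=(\tilde a-a)V''\ge0$ on $\{V>g\}$, so $V\le\tilde V$ by Lemma~\ref{lem:verif}(ii). Thus (b) implies (d). If $V$ is not convex, then $V''<0$ on an interval $I\subset\{V>g\}$. Choose $\tilde\sigma\ge\sigma$, not identical to $\sigma$ but equal to it outside $I$. Lemma~\ref{lem:verif}(i) gives $\tilde V\le V$. We cannot have $\tilde V\equiv V$, since the two equations would then give $(\tilde a-a)V''=0$ on $I$. So (d) fails.

The last assertion follows from Lemma~\ref{lem:iter} and Remark~\ref{rem:contact}.
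\end{proof}

When the strike varies as well, the stopping problem disappears from the criterion.

\begin{cor}\label{cor:D}
Fix $r,\sigma,\lambda$ and $m$. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $D(x)=\E\{e^{-rT}\}$ is convex.
\item[(b)] The equation $\A\phi+\lambda=0$ has a convex solution on $(0,\infty)$ with $0\le\phi\le1$.
\item[(c)] $V$ is convex for every jump law and every strike.
\item[(d)] $V$ is convex for every lognormal jump law and every strike.
\end{enumerate}
If these hold for $\sigma$, then they hold for every continuous $\tilde\sigma\ge\sigma$.
\end{cor}

\begin{proof}
Clearly (c) implies (d). By Lemma~\ref{lem:limits}, (d) implies (a) and (a) implies (b). Assume (b) and let $\tilde\sigma\ge\sigma$. Then $\tilde\A\phi+\lambda=(\tilde a-a)\phi''\ge0$. Condition \eqref{eq:test2} does not involve the volatility, and it holds by Remark~\ref{rem:test}. Lemma~\ref{lem:key} with $l=0$ gives (c) for $\tilde\sigma$, and in particular for $\sigma$.
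\end{proof}

\begin{cor}\label{cor:concave}
Suppose that $1/\lambda=\Gamma\circ m$ for a concave function $\Gamma:(0,\infty)\to(0,\infty)$. Then $V$ is convex for all $r,\sigma,\nu$ and $K$. In particular this holds for every $m$ when $\lambda$ is constant.
\end{cor}

\begin{proof}
Given $x_0$, let $p\mapsto c_0+c_1p$ be a supporting line of $\Gamma$ at $m(x_0)$. Since $\Gamma>0$, we have $c_0,c_1\ge0$. The affine function $\phi(x)=(1-rc_1x)/(1+rc_0)$ is at most one, has a positive intercept, and satisfies
\[
\A\phi+\lambda=\B\phi+\lambda=\frac{r\lambda}{1+rc_0}\Big(c_0+c_1m-\frac1\lambda\Big)\ge0,
\]
with equality at $x_0$. Apply Lemma~\ref{lem:key} with $l=0$.
\end{proof}

\section{The Sharpness Results (Theorems~\ref{thm:sharp} and \ref{thm:cantor}) and their Proofs}

In this section the jumps are proportional, $m(x)=\xi x$, and we write $\rho=r/\lambda$. We begin by letting the volatility tend to zero in the equation for $D$.

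\begin{lemma}\label{lem:zero}
Fix $r,\lambda$ and $\xi$, and suppose that $D$ is convex for every constant $\sigma$. Then there is a convex function $\phi:(0,\infty)\to[0,1]$ such that
\begin{equation}\label{eq:zero}
(1+\rho-\xi)\,A=1-\xi\phi\quad\text{on }(0,\infty),
\end{equation}
in which $A=\phi-x\phi'$ and $\phi'$ is the right derivative. The function $A$ is nonincreasing, and $\phi\le A\le1$.
\end{lemma}

\begin{proof}
Along a sequence $\sigma\downarrow0$, the bounded convex functions $D$ converge locally uniformly to a convex $\phi$. Their derivatives are locally bounded and converge a.e. The nonnegative functions $D''$ are bounded in $L^1$ on compact sets, so $aD''\to0$ there in $L^1$. Hence $\B\phi+\lambda=0$ a.e. After division by $\lambda$ this is \eqref{eq:zero}, which then holds everywhere by right continuity. The last assertions hold because $A(x)$ is the intercept at zero of a supporting line of the convex, nonincreasing function $\phi\le1$.
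\end{proof}

\begin{lemma}\label{lem:nonconcave}
Suppose that $1/\lambda$ is not concave on some open interval on which $\lambda>r$. Then there are $\xi\in(1,2)$ and a constant $\sigma_0>0$ for which $D$ is not convex.
\end{lemma}

\begin{proof}
On some subinterval $[x_1,x_2]$ the function $\rho$ falls below its chord $L$. For small $\eps>0$, the function $\rho-L+\eps(x-x_1)(x_2-x)$ has a negative minimum at an interior point $x_*$. Hence, for some $\beta$ and all small $|t|$,
\begin{equation}\label{eq:touch}
\rho(x_*+t)\ge\rho(x_*)+\beta t+\eps t^2 .
\end{equation}
Take $\xi=1+\rho(x_*)\in(1,2)$, so that the drift in \eqref{eq:sde} vanishes at $x_*$. Suppose that $D$ is convex for every constant $\sigma$, and let $\phi$ be given by Lemma~\ref{lem:zero}. Then $\phi(x_*)=1/\xi$ and
\begin{equation}\label{eq:zero2}
\big(\rho(x)-\rho(x_*)\big)A(x)=\xi\big(\phi(x_*)-\phi(x)\big).
\end{equation}
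Put $b=-\phi'(x_*)\ge0$, $A_*=A(x_*)=1/\xi+x_*b$ and $\gamma=\xi b/A_*$. Since $A_*\le1$,
\begin{equation}\label{eq:gamma}
\gamma x_*=\xi-1/A_*\le\xi-1<\xi/2 .
\end{equation}
By \eqref{eq:zero2}, the left derivative of $\rho$ at $x_*$ equals $\xi b_-/(1/\xi+x_*b_-)$, in which $b_-=-\phi'(x_*-)\ge b$. This number is at least $\gamma$, and by \eqref{eq:touch} it is at most $\beta$. So $\beta\ge\gamma$.

For small $t>0$ write $x=x_*+t$ and $w(t)=\phi(x)-1/\xi+bt$. By convexity $w\ge0$ and $w'\ge0$. Also $A(x)=A_*+w-xw'$, and $A(x)\ge\phi(x)\ge1/2$. From \eqref{eq:touch} and \eqref{eq:zero2},
\[
\gamma t\,(A_*+w-xw')+\tfrac12\eps t^2\le\xi(bt-w)=\gamma tA_*-\xi w .
\]
Thus $\gamma x\,tw'\ge\xi w+\eps t^2/2$. By \eqref{eq:gamma} we have $\gamma x\le\xi/2$ for small $t$, and therefore
\[
\Big(\frac{w}{t^2}\Big)'=\frac{tw'-2w}{t^3}\ge\frac{\eps}{\xi t}.
\]
Integration gives $w(t)/t^2\to-\infty$ as $t\downarrow0$, which contradicts $w\ge0$.
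\end{proof}

The next two lemmas concern the exercise region.

\begin{lemma}\label{lem:thr}
If $x\lambda(x)$ is nondecreasing, then $(K-V(x))/x$ is nonincreasing. Consequently $\Ex=(0,l]$ for some $l\in[0,K)$.
\end{lemma}

\begin{proof}
The function $(K-h)/x$ is nonincreasing. By Lemma~\ref{lem:iter} it suffices to show that this property passes from $v=v_n$ to $u=JSv$. Put $q=(K-u)/x\in[0,1]$. On $\{q<1\}=\{u>g\}$ we have
\[
\A(xq)=-\lambda mF,\qquad F:=\frac{K-Sv}{m}+\frac{rK}{\lambda m},
\]
and both terms of $F$ are nonincreasing.

Suppose that $(x_1,x_2)$ is a component of $\{q'>0\}$. Since $q(\infty)=0$, we have $x_2<\infty$ and $q'(x_2)=0$. The equation holds on $(x_1,x_2)$, so $q''(x_2-)$ exists, and it is nonpositive. At $x_2-$ the equation reads $axq''=\lambda m(q-F)$. Hence $q(x_2)\le F(x_2)$.

The function $y=x(q-q(x_2))$ vanishes at $0+$ and at $x_2$, and it has a negative minimum in between. Near that minimum $q<1$, so $\A y=-\lambda m(F-q(x_2))\le0$. This contradicts Lemma~\ref{lem:min}. Finally, $\Ex$ is the set on which $(K-V)/x$ attains its upper bound $1$.
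\end{proof}

\begin{lemma}\label{lem:nothr}
If $x_1<x_2$ and $x_1\lambda(x_1)>x_2\lambda(x_2)$, then there are $r$, $K$, a constant $\sigma$ and a lognormal jump law such that, with $\xi=1$, the set $\Ex$ contains $x_2$ but not all of $(0,x_2)$.
\end{lemma}

\begin{proof}
Choose $\kappa$ with $x_2\lambda(x_2)<\kappa<x_1\lambda(x_1)$. Let $y$ be a smooth function, supported in a small neighborhood of $x_2$, with $0\le y(x)\le x$, $y(x_2)=x_2$ and $\sup\lambda y<\kappa$. Set $K=\kappa/r$ and $v=K-y$. If $r$ and $\sigma$ are small, then $h\le v\le K$ and, for every jump law,
\[
\A v+\lambda Sv\le\A v+\lambda K=-\kappa+\lambda y+r(y-xy')-ay''\le0 .
\]
Lemma~\ref{lem:verif}(i) gives $V\le v$, so $x_2\in\Ex$. If $(0,x_2)\subset\Ex$, then $\A g+\lambda SV\le0$ at $x_1$, and hence
\[
0<x_1\lambda(x_1)-\kappa\le\lambda(x_1)\big(K-Sh(x_1)\big).
\]
This is false for $\nu=\nu_s$ with $s$ large.
\end{proof}

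\begin{thm}\label{thm:sharp}
Fix a positive continuous intensity $\lambda$, and let the jumps be proportional.
\begin{enumerate}
\item[(i)] $V$ is convex for all $r,\xi,\sigma,\nu,K$ if and only if $1/\lambda$ is concave.
\item[(ii)] Let $r$ be fixed as well, and suppose that $1/\lambda$ is not concave on some open interval on which $\lambda>r$. Then there are $\xi\in(1,2)$ and $\sigma_0>0$ such that, for every volatility function $\sigma\le\sigma_0$, $V$ is not convex for some strike and some lognormal jump law.
\item[(iii)] $\Ex$ has the form $(0,l]$, $l\ge0$, for all $r,\xi,\sigma,\nu,K$ if and only if $x\lambda(x)$ is nondecreasing.
\end{enumerate}
Statements (i) and (iii) remain true if only constant volatilities and lognormal jump laws are admitted.
\end{thm}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:nonconcave} and Corollary~\ref{cor:D}. Sufficiency in (i) is Corollary~\ref{cor:concave} with $\Gamma(p)=1/\lambda(p/\xi)$. If $1/\lambda$ is not concave, then it is not concave on some open interval with compact closure in $(0,\infty)$, and (ii) applies for small $r$. Part (iii) combines Lemmas~\ref{lem:thr} and \ref{lem:nothr}.
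\end{proof}

Intensities of the following form are used for default in \cite{CL}.

\begin{cor}
Let $\lambda(x)=c_0+c_1x^{-p}$ with $c_0\ge0$, $c_1>0$ and $p\in\mathbb{R}$, and fix any $r>0$. With proportional jumps, $V$ is convex for all $\xi,\sigma,\nu,K$ if and only if $0\le p\le1$.
\end{cor}

\begin{proof}
For $0\le p\le1$ the function $1/\lambda=x^p/(c_0x^p+c_1)$ is concave. For $p>1$ it is positive and $o(x)$ at zero, so it is not concave on any interval $(0,\delta)$. For $p<0$ it is positive and tends to zero at infinity, so it is not concave on any interval $(1/\delta,\infty)$. In both cases $\lambda>r$ on the interval when $\delta$ is small.
\end{proof}

\begin{remark}[A critical volatility]\label{rem:critical}
For a given volatility, Corollary~\ref{cor:D} admits many more intensities than Theorem~\ref{thm:sharp}(i). Fix $r$, a constant $\sigma_1>0$ and $\xi=1$. Let $w\ge0$ be continuous, supported in $[1,2]$ and nowhere differentiable in $(1,2)$. Put
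\[
\psi(x)=\frac23+\eps\int_x^\infty(z-x)w(z)\,dz,\qquad
\lambda=\frac{r(\psi-x\psi')-\frac12\sigma_1^2x^2\psi''}{1-\psi}.
\]
For small $\eps>0$, the function $\lambda$ is uniformly close to $2r$ and nowhere differentiable in $(1,2)$. The function $\psi$ satisfies Corollary~\ref{cor:D}(b) for $\sigma_1$. On the other hand, $D$ cannot be convex for every constant $\sigma$. If it were, Lemma~\ref{lem:zero} would give $A>0$ and $\rho=(1-\phi)/A$, which is differentiable a.e. Hence there is a $\sigma_*\in(0,\sigma_1]$ such that convexity for all jump laws and strikes holds for constant $\sigma>\sigma_*$ and fails for constant $\sigma<\sigma_*$.
\end{remark}

\begin{remark}[Finite maturities]\label{rem:finite}
Let $\xi=1$ and let $P$ be the price of the American put with maturity $t$. With $H_K$ as in the proof of Lemma~\ref{lem:limits},
\[
\E\{e^{-rT}h(X_T)1_{\{T\le t\}}\}\le P(x)\le K\,\mathbb{P}^x\{T\wedge H_K\le t\}.
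\]
For $x>K$ both bounds tend to $K(1-e^{-t\lambda(x)})$ when $r$ and a constant $\sigma$ tend to zero and $\nu=\nu_s$, $s\to\infty$. If $P$ is convex for all parameters and maturities, then $e^{-t\lambda}$ is therefore concave for every $t$. A positive concave function on $(0,\infty)$ is nondecreasing, and its ratio to $x$ is nonincreasing. Thus $0\le t(\lambda(x)-\lambda(z))\le\log(z/x)$ for $x<z$ and all $t$, so $\lambda$ is constant.
\end{remark}

Our last result shows how badly the form of the exercise region can fail. Fix a Merton model, that is, constants $r,K,\sigma,\xi,\lambda_0>0$ and a lognormal jump law. Let $V_0$ be its put price and $(0,l_0]$ its exercise region. Here $l_0>0$, see \cite{M,B}.

\begin{thm}\label{thm:cantor}
Let $0<x_1<x_2<l_0$, and let $O$ be any open subset of $(x_1,x_2)$. There is a bounded, nonincreasing $C^\infty$ intensity $\lambda$, equal to $\lambda_0$ on $[l_0,\infty)$, such that with the same $r,K,\sigma,\xi,\nu$,
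\[
\Ex\cap(0,x_2]=(0,x_2]\setminus O .
\]
In particular, the boundary of $\Ex$ can contain a Cantor set of positive Lebesgue measure.
\end{thm}

\begin{proof}
Fix $x_3\in(x_2,l_0)$ and a $C^\infty$ function $\chi$ with $0\le\chi\le1$ and $\{\chi>0\}=O$. Let $\eps\in(0,x_1)$ be small, and put $\eta=\eps\lambda_0/r<K$. We construct the price first and the intensity afterwards.

\emph{Step 1.} In this step $\A$ and $J$ refer to the intensity $\lambda_0$. Continuous functions with values in $[0,K+\eps]$ are admissible, since $\lambda_0\eps\le rK$. As in Lemma~\ref{lem:iter}, the sequence $w_0=h$, $w_{n+1}=JS(w_n+\eps\chi)$ increases to a function $w\ge V_0$ with
\begin{equation}\label{eq:w}
w=JS(w+\eps\chi).
\end{equation}
Let $\bar w$ be $\eta$ plus the Merton price for the strike $K-\eta$. Since $(\A+\lambda_0S)\eta=-\lambda_0\eps$, we have $\bar w=J(S\bar w+\eps)$. Induction gives $w\le\bar w\le V_0+\eta$. By scaling, $\bar w=g$ on $(0,(1-\eta/K)l_0]$. Hence $w=g$ on $(0,x_3]$ for small $\eps$. Set $v=w+\eps\chi$. Then $v\in C^{1,1}$, $h\le v\le K$ and $0\le v-V_0\le\eta+\eps$.

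\emph{Step 2.} For an arbitrary intensity $\lambda$ we have $\A v+\lambda Sv=\lambda M_\eps-N_\eps$ on $(0,x_3)$, in which
\[
M_\eps=S(v-g)+\eps\big((1-\xi)x\chi'-\chi\big),\qquad N_\eps=rK+\eps\big(r\chi-rx\chi'-a\chi''\big).
\]
The function $V_0-g$ is nonnegative, nondecreasing and not constant. As $\nu$ has a positive density, $M_0:=S(V_0-g)$ satisfies $M_0>0$ and $M_0'>0$. The variational inequality for $V_0$ gives $\lambda_0M_0\le rK$ on $(0,l_0)$, and so $\lambda_0M_0<rK$ on $(0,x_3]$.

In the variable $\log x$ the operator $S$ is a Gaussian convolution. Therefore $M_\eps$ is smooth, and as $\eps\downarrow0$ it converges to $M_0$ uniformly, and in $C^1$ on compact sets. Also $M_\eps\ge M_0$ and $N_\eps=rK$ outside $[x_1,x_2]$. We can thus fix $\eps$ so that $M_\eps>0$ on $(0,x_3]$ and $\Lambda:=N_\eps/M_\eps$ satisfies
\[
\Lambda'<0\ \text{ and }\ \Lambda>\lambda_0\ \text{ on }[x_1/4,x_3],\qquad \Lambda\ge\Lambda(x_1/2)\ \text{ on }(0,x_1/2].
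\]

\emph{Step 3.} Put $\lambda=\Lambda$ on $[x_1,x_2]$. Extend it to the left by $\lambda'=\omega_1\Lambda'$, in which $\omega_1$ is a smooth function with values in $[0,1]$ that equals $1$ near $x_1$ and $0$ on $(0,x_1/2]$. Extend it to the right by $\lambda=\lambda_0+\omega_2(\Lambda-\lambda_0)$, in which $\omega_2$ is smooth and nonincreasing, equals $1$ near $x_2$, and vanishes near and beyond $x_3$. Then $\lambda$ is smooth, bounded and nonincreasing, $\lambda\le\Lambda$ on $(0,x_3]$, and $\lambda=\lambda_0$ on $[x_3,\infty)$.

On $(0,x_3)$ we have $\A v+\lambda Sv\le0$, with equality on $[x_1,x_2]\supset O$, and $v>g$ exactly on $O$. On $(x_3,\infty)$ we have $v=w$ and $\lambda=\lambda_0$, so \eqref{eq:w} gives the same inequality a.e., with equality where $v>g$. By Lemma~\ref{lem:verif}, $V=v$.
\end{proof}

\end{document}
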